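\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\can}{\langle\!\langle \Ag\rangle\!\rangle}
\newcommand{\near}{\langle\eps\rangle}

\begin{document}

\title{The Optimal Precision of a One-Sided Modal Characterization of
Alternating Approximate Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhu showed that states of two finite branching alternating
transition systems are $\eps$-bisimilar exactly when temporal specifications
transfer between them after being loosened by $\eps$. This paper determines
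what such transfer implies when only one system, the abstraction, is finite.
Observations range over a finite metric space. If the abstraction has $n$
states and the other system is turn-based, then transfer implies bisimilarity
with precision $(2n-1)\eps$. The factor $2n-1$ is optimal for every $n$, even
with one agent and real observations, and we find the optimal precision for
each finite metric space. If a coalition and its opponents may move
concurrently, no precision below the diameter of the space follows, even for
$n=1$. We also determine the worst-case precision that finitely many
specifications can certify.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate bisimilarity expresses that two systems can imitate each other
forever while their observations stay within a prescribed distance. Girard and
Pappas developed this notion for transition systems with metric
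observations~\cite{GP}. Pola and Tabuada combined it with the alternating
bisimilarity of Alur et al.~\cite{AHKV} in order to compare a control system
subject to disturbances with a finite abstraction~\cite{PT}.

Zhang and Zhu gave the resulting relation a logical meaning~\cite{ZZ}. They
loosen a formula of the logic ATL$^*$~\cite{AHK} by replacing ``the observation
is $p$'' with ``the observation is within $\eps$ of $p$''. They then prove that
two states are $\eps$-bisimilar if and only if each satisfies the loosened
version of every specification satisfied by the other. Their theorem assumes
that \emph{both} systems are finite branching. In the situation which motivates
it, only the abstraction is finite. The other system, which we call the plant,
may have infinitely many successors at a state.

For exact bisimilarity of labeled transition systems this asymmetry is
harmless. By an argument of van Glabbeek~\cite{vG}, the Hennessy--Milner
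theorem~\cite{HM} remains valid when just one of the two processes is
image-finite; see also~\cite[Section~3.1]{GF}. Moreover, Browne, Clarke and
Grumberg describe a finite Kripke structure up to bisimilarity by a single CTL
formula~\cite{BCG}.

For quantitative systems, two lines of work are relevant. One uses fixed point
operators: de Alfaro, Faella and Stoelinga characterize branching distances by
a quantitative $\mu$-calculus~\cite{AFS}. The other identifies conditions, such
as finite branching or suitable density properties, under which a modal logic
suffices~\cite{WS,FGH,BGKM,FSW}. Forster et al.\ also observe that, without
finite branching, the infimum defining a simulation distance need not be
attained~\cite[Remark~3.6]{FSW}. We know of no earlier result which measures
how far the logical and the behavioral precision can be apart when one system
is finite.

This paper determines that gap. Let $\eps_m$ be the largest distance between
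two observations that are joined by $m$ steps of length at most $\eps$. Thus
$\eps_m\le m\eps$, with equality on a long enough grid of mesh $\eps$. The table
shows the least precision of bisimilarity which transfer with precision $\eps$
guarantees for all abstractions with at most $n$ states. In the last column,
the specifications may depend on the abstraction but not on the plant. The
observation space is finite and has diameter $D$. In the last two rows, the
coalition and its complement are both non-empty.
\begin{center}
\begin{tabular}{l|c|c}
plants & all specifications & finitely many specifications\\ \hline
one-player & $\eps_{2n-1}$ & $\eps_{2n-1}$\\
turn-based & $\eps_{2n-1}$ & $D$\\
arbitrary & $D$ & $D$
\end{tabular}
\end{center}
Furthermore, for turn-based plants whose paths visit infinite branching states
at most $j$ times, the optimal precision under all specifications is
$\eps_{2\min\{j,n-1\}+1}$. On a grid, each such visit therefore costs exactly
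$2\eps$ in the worst case, until the size of the abstraction stops the loss.

The main construction is the lower bound $\eps_{2n-1}$. The usual counterexample
to the Hennessy--Milner theorem, with finite branches of every length, is of no
use here, because temporal formulas detect the missing infinite branch. Our
plant contains the required infinite paths and lacks only a strategy for staying
on them. This defect is exploited $n-1$ times against the same $n$ states, and
the errors add up.

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:approx} introduces
finite approximations of bisimilarity and formulas for them.
Section~\ref{sec:main} establishes the matching upper and lower bounds.
Section~\ref{sec:tests} applies them to the validation of abstractions by
finitely many specifications, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, we fix a finite non-empty metric space $(\PP,d)$ of observations
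with diameter $D$, a finite non-empty set $\Omega$ of agents, a coalition
$\Ag\subseteq\Omega$ and a real $\eps\ge0$. We write $\NN=\{0,1,2,\dots\}$, and
$R;R'$ denotes the composite $\{(x,z):\exists y\ xRy \text{ and } yR'z\}$.

\subsection{Alternating transition systems}

\begin{definition}[\cite{AHKV,ZZ}]
An \emph{alternating transition system}, or simply a system, is a tuple
$T=(S,\PP,\Omega,\Pi,\hbar)$. Here $S$ is a set of states, $\Pi:S\to\PP$ gives
their observations, and $\hbar(q,i)$ is a non-empty family of subsets of $S$,
the choices of agent $i$ at $q$. Whenever every agent makes a choice at $q$, the
chosen sets have exactly one common element.
\end{definition}

A joint choice of $\Ag$ at $q$ determines the non-empty set of states which the
remaining agents can then produce. Let $N(q)$ be the family of all these sets,
and let $\suc(q)=\bigcup N(q)$. We write $q\to x$ for $x\in\suc(q)$. A
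\emph{path} is an infinite sequence of states linked by $\to$. A state $q$ is
\emph{finite branching} if $\suc(q)$ is finite, and \emph{infinite branching}
otherwise. A system is finite branching if all its states are.

\begin{definition}
Agent $i$ \emph{owns} $q$ if $\hbar(q,i)=\{\{x\}:x\in\suc(q)\}$ and
$\hbar(q,i')=\{\suc(q)\}$ for all $i'\ne i$. A system is \emph{turn-based} if
every state has an owner, and \emph{one-player} if one agent owns all states.
\end{definition}

If $q$ has an owner in $\Ag$, then $N(q)=\{\{x\}:x\in\suc(q)\}$. If it has an
owner outside $\Ag$, then $N(q)=\{\suc(q)\}$.

\subsection{Alternating approximate bisimilarity and transfer of specifications}

For a relation $R$ between states, let $L(R)$ consist of the pairs $(q,t)$ such
that
\begin{align}
&\forall X\in N(q)\ \exists Y\in N(t)\ \forall y\in Y\ \exists x\in X:\ xRy,
\tag{L1}\\
&\forall Y\in N(t)\ \exists X\in N(q)\ \forall x\in X\ \exists y\in Y:\ xRy.
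\tag{L2}
\end{align}

\begin{definition}[\cite{PT,ZZ}]
Let $\delta\ge0$. A relation $R$ is an $(\Ag,\delta)$-alternating approximate
bisimulation, briefly a \emph{$\delta$-bisimulation}, if $R\subseteq L(R)$ and
$d(\Pi(q),\Pi(t))\le\delta$ whenever $qRt$. We write $q\sim^\delta t$ if some
$\delta$-bisimulation contains $(q,t)$.
\end{definition}

Any two states are related by $\sim^D$, so the precision $D$ carries no
information. For one-player systems with the same owner, (L1) and (L2) together
are the ordinary forth and back conditions: every successor of either state is
related to some successor of the other.

\begin{lemma}\label{lem:lift}
(1) If $(q,t)\in L(R)$ and $R\cap(\suc(q)\times\suc(t))\subseteq R'$, then
$(q,t)\in L(R')$.

(2) $L(R^{-1})=L(R)^{-1}$ and $L(R);L(R')\subseteq L(R;R')$. If $R$ is reflexive,
then so is $L(R)$.
\end{lemma}
\begin{proof}
The two conditions mention only successors and are monotone in $R$. Taking
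converses exchanges them. For composition, apply (L1), respectively (L2), twice.
For reflexivity, take $X=Y$.
\end{proof}

The state formulas $\varphi$ and path formulas $\psi$ of~\cite{ZZ} are given by
\[
\varphi::=p\mid\near p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\can\psi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid
\psi\,\mathbf U\,\psi,
\]
where $p\in\PP$. We have $q\models p$ iff $\Pi(q)=p$, and $q\models\near p$ iff
$d(\Pi(q),p)\le\eps$. The formula $\can\psi$ holds at $q$ iff $\Ag$ has a
strategy, which may depend on the history, all of whose outcomes from $q$
satisfy $\psi$. The other connectives have their usual meaning, and $\vee$ is an
abbreviation. In particular, $q\models\can\mathbf X\varphi$ iff $\varphi$ holds
throughout some $X\in N(q)$. In a one-player system, $\can$ means ``for some
path'' if the owner lies in $\Ag$, and ``for all paths'' otherwise, so the logic
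is CTL$^*$. The \emph{depth} of a formula is the nesting depth of $\can$ in it.

Let $\alpha$ be a formula without $\near$. Form $\alpha^+$ by replacing each
occurrence of an atom $p$ under an even number of negations with $\near p$. Form
$\alpha^-$ by doing so instead for the occurrences under an odd number of
negations. Thus $p^-=p$, $p^+=\near p$ and $(\neg\alpha)^\pm=\neg\alpha^\mp$,
and both operations commute with the other connectives. These are the generating
rules of the relation $H^\eps_{\Ag}$ of~\cite{ZZ}, so
\[
H^\eps_{\Ag}=\{(\alpha^-,\alpha^+):\alpha\text{ is a state formula without }
\near\}.
\]

\begin{definition}
A pair $(\varphi,\gamma)$ \emph{transfers} between $q$ and $t$ if
$q\models\varphi$ implies $t\models\gamma$, and $t\models\varphi$ implies
$q\models\gamma$. We write $q\approx^\eps t$ if every pair in $H^\eps_{\Ag}$
transfers between $q$ and $t$.
\end{definition}

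The main theorem of~\cite{ZZ} states that $\approx^\eps$ and $\sim^\eps$ coincide
between finite branching systems. We need its soundness half for one-player
systems of arbitrary branching.

\begin{lemma}\label{lem:sound}
Between one-player systems with the same owner, $q\sim^\eps t$ implies
$q\approx^\eps t$.
\end{lemma}
\begin{proof}
We show by induction on $\alpha$ that $(\alpha^-,\alpha^+)$ transfers between
$\eps$-bisimilar states and, for path formulas, between pointwise
$\eps$-bisimilar paths. For atoms this is the condition on observations. For
negation, take the contrapositive of the opposite direction. The cases
$\wedge$, $\mathbf X$ and $\mathbf U$ follow by monotonicity. For the path
quantifier, the forth and back conditions match each path from either state,
step by step, with a pointwise $\eps$-bisimilar path from the other.
\end{proof}

\section{The relations $B^m_k$ and the formulas $\chi^k_t$}\label{sec:approx}

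Closeness of observations is not transitive in general, so we keep count of how
often it is composed. Let $\Theta=\{(p,p'):d(p,p')\le\eps\}$, let $\Theta^m$ be
its $m$-fold composite ($\Theta^0$ being equality), and put
\[
\eps_m=\max\{d(p,p'):(p,p')\in\Theta^m\}.
\]
Since $\Theta$ is reflexive, $\eps_m$ is non-decreasing in $m$. By the triangle
inequality, $\eps_m\le m\eps$.

In this section $T_1$ is an arbitrary system and $T_2$ is a finite branching
system. Their state sets $S_1$ and $S_2$ are taken to be disjoint.

\begin{definition}
For $m\ge1$ and $k\in\NN$, define relations on $S_1\cup S_2$ by
\[
B^m_0=\{(q,t):(\Pi(q),\Pi(t))\in\Theta^m\},\qquad
B^m_{k+1}=B^m_0\cap L(B^m_k),\qquad
B^m_\omega=\bigcap_k B^m_k.
\]
Let $E$ be the transitive closure of $B^2_\omega\cap(S_2\times S_2)$.
\end{definition}

\begin{lemma}\label{lem:B}
(1) The relations $B^m_k$, $k\le\omega$, are reflexive and symmetric. They
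decrease with $k$, increase with $m$, and satisfy
$B^m_k;B^{m'}_k\subseteq B^{m+m'}_k$.

(2) On any finite set of pairs, $B^m_k$ agrees with $B^m_\omega$ for all large
finite $k$.

(3) If $q$ and $t$ are finite branching and $qB^m_\omega t$, then
$(q,t)\in L(B^m_\omega)$.

(4) $E\subseteq L(E)$. If $T_2$ has at most $n$ distinct observations and $cEt$,
then $(\Pi(c),\Pi(t))\in\Theta^{2n-2}$.
\end{lemma}
\begin{proof}
Item (1) follows from Lemma~\ref{lem:lift} by induction on $k$, and passes to
the intersection. Item (2) holds because a decreasing sequence of finite sets is
eventually constant. For (3), apply (2) to $\suc(q)\times\suc(t)$ and use
Lemma~\ref{lem:lift}(1).

By (3), every pair in $B^2_\omega\cap(S_2\times S_2)$ lies in $L(E)$. Since
$L(E);L(E)\subseteq L(E)$, we obtain $E\subseteq L(E)$. If $cEt$, then $\Pi(c)$
and $\Pi(t)$ are joined by a $\Theta^2$-chain of observations of $T_2$. After
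removing cycles, this chain has at most $n-1$ steps.
\end{proof}

We next adapt the standard characteristic formulas of bounded depth
(cf.~\cite{HM,BCG}). For $t\in S_2$, let $N^\perp(t)$ be the family of subsets of
$\suc(t)$ which meet every member of $N(t)$. Set $\chi^0_t=\Pi(t)$ and
\[
\chi^{k+1}_t=\Pi(t)\ \wedge
\bigwedge_{Y\in N(t)}\can\mathbf X\bigvee_{y\in Y}\chi^k_y\ \wedge
\bigwedge_{Z\in N^\perp(t)}\neg\can\mathbf X\neg\bigvee_{z\in Z}\chi^k_z .
\]
All conjunctions and disjunctions are finite and non-empty. Every atom lies
under an even number of negations, so $(\chi^k_t)^-=\chi^k_t$.

\begin{lemma}\label{lem:chi}
Let $q\in S_1$ and $t\in S_2$. Then $t\models\chi^k_t$, and
$q\models(\chi^k_t)^+$ implies $qB^1_kt$. Consequently, $q\approx^\eps t$ implies
$qB^1_\omega t$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Each $Y\in N(t)$ witnesses
its own conjunct at $t$. Each $Z\in N^\perp(t)$ meets every member of $N(t)$, so
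its conjunct also holds at $t$. Hence $t\models\chi^{k+1}_t$.

Suppose that $q\models(\chi^{k+1}_t)^+$. The first conjunct gives $qB^1_0t$, and
the conjuncts indexed by $N(t)$ give (L2) for $B^1_k$. If some $X\in N(q)$
violated (L1), then
\[
Z=\{z\in\suc(t):\text{no }x\in X\text{ satisfies }xB^1_kz\}
\]
would belong to $N^\perp(t)$. Its conjunct would provide $x\in X$ and $z\in Z$
with $x\models(\chi^k_z)^+$. Then $xB^1_kz$, a contradiction.
\end{proof}

\section{Optimal precision of the one-sided characterization}\label{sec:main}

We prove two upper bounds, then construct systems which attain them, and finally
consider concurrent moves. The results are collected in Theorem~\ref{th:main}.

\subsection{Upper bounds}

In this subsection $T_1$ is turn-based and $T_2$ is finite branching. The first
lemma is the pigeonhole step of van Glabbeek's argument~\cite{vG}. It is the only
place where we use that $T_1$ is turn-based.

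\begin{lemma}\label{lem:center}
Let $q\in S_1$, $c\in S_2$ and $qB^1_\omega c$. For every $x\in\suc(q)$ there is
$c_x\in\suc(c)$ with $xB^1_\omega c_x$.
\end{lemma}
\begin{proof}
For each $k$ we have $(q,c)\in L(B^1_k)$. If the owner of $q$ is in $\Ag$, apply
(L1) to $X=\{x\}$. Otherwise apply (L2) to any $Y\in N(c)$; the only possible
answer is $X=\suc(q)$. In both cases $xB^1_ky$ for some $y\in\suc(c)$. As
$\suc(c)$ is finite, one $y$ serves for infinitely many $k$, and hence for all.
\end{proof}

\begin{lemma}\label{lem:upn}
Suppose that $T_2$ has at most $n$ distinct observations. If $q_1\in S_1$,
$q_2\in S_2$ and $q_1B^1_\omega q_2$, then $q_1\sim^{\eps_{2n-1}}q_2$.
\end{lemma}
\begin{proof}
Let $R$ consist of the pairs $(q,t)\in S_1\times S_2$ such that $qB^1_\omega c$
and $cEt$ for some $c\in S_2$. It contains $(q_1,q_2)$. By Lemma~\ref{lem:B}(4),
the observations of each of its pairs are related by $\Theta^{2n-1}$. It remains
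to prove $R\subseteq L(R)$.

Take $q,c,t$ as above. Choose $k$ such that $B^2_k$ and $B^2_\omega$ agree on
$\suc(c)\times\suc(c)$. Suppose that $x\in\suc(q)$, $y\in\suc(c)$ and $xB^1_ky$.
With $c_x$ from Lemma~\ref{lem:center} we get $c_xB^2_ky$. Hence $c_xEy$, and so
$xRy$. Since $(q,c)\in L(B^1_k)$, Lemma~\ref{lem:lift}(1) yields $(q,c)\in L(R)$.
Finally, $(c,t)\in L(E)$ and $R;E\subseteq R$, whence $(q,t)\in L(R)$.
\end{proof}

For $q\in S_1$, let $w(q)\in\NN\cup\{\infty\}$ be the supremum, over the paths
from $q$, of the number of positions occupied by infinite branching states. The
first position is included in the count.

\begin{lemma}\label{lem:upj}
If $q_1\in S_1$, $q_2\in S_2$, $q_1B^1_\omega q_2$ and $w(q_1)\le j<\infty$, then
$q_1\sim^{\eps_{2j+1}}q_2$.
\end{lemma}
\begin{proof}
Let $S'$ be the set of $q\in S_1$ such that $w(q)\le j$ and $qB^1_\omega c$ for
some $c\in S_2$. By Lemma~\ref{lem:center}, it is closed under successors. Put
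$m(q)=2(j-w(q))+1$ and
\[
R=\{(q,t)\in S'\times S_2:qB^{m(q)}_\omega t\}.
\]
As $1\le m(q)\le2j+1$, it suffices to prove $R\subseteq L(R)$. Let $qRt$ and
$m=m(q)$.

\textbf{Case 1.} $q$ is finite branching. Then $(q,t)\in L(B^m_\omega)$ by
Lemma~\ref{lem:B}(3). Every $x\in\suc(q)$ has $m(x)\ge m$, so $(q,t)\in L(R)$.

\textbf{Case 2.} $q$ is infinite branching. Now every $x\in\suc(q)$ has
$m(x)\ge m+2$. Choose $c\in S_2$ with $qB^1_\omega c$, and choose $k$ such that
$B^{m+1}_k$ and $B^{m+1}_\omega$ agree on $\suc(c)\times\suc(t)$. Suppose that
$x\in\suc(q)$, $y\in\suc(t)$ and $xB^m_ky$. Then $c_xB^{m+1}_ky$, so
$c_xB^{m+1}_\omega y$, and therefore $xB^{m+2}_\omega y$. Thus $xRy$. Since
$(q,t)\in L(B^m_k)$, we conclude that $(q,t)\in L(R)$.
\end{proof}

\subsection{A matching lower bound}

Fix $n\ge1$. Choose a $\Theta$-chain $p_{-n},p_{1-n},\dots,p_{n-1}$, possibly with
repetitions, such that $d(p_{-n},p_{n-1})=\eps_{2n-1}$, and put $p_n=p_{n-1}$.
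All systems in this subsection are one-player with the same owner, so it is
enough to specify their observations and successors.

\begin{definition}
The abstraction $A$ has the $n$ states $I=\{1-n,3-n,\dots,n-1\}$. A state $t$ has
observation $p_t$ and successors $-t$ and $\max\{-t-2,\,1-n\}$.
\end{definition}

For $u\in I$, write $u^\uparrow=\min\{u+2,n-1\}$ and
$u^\downarrow=\max\{u-2,1-n\}$. Then
\begin{equation}\label{eq:A}
\suc(u)=\{-u,-u^\uparrow\},\qquad \suc(-u)=\{u,u^\downarrow\}.
\end{equation}
If we undo the change of sign, $A$ may move up at even times and down at odd
times. The change of sign provides these two phases without doubling the number
of states.

\begin{definition}
The plant $G_\infty$ has the states $a(h,k)$, $\bar a(h,k)$, $b(h,k)$ and
$\bar b(h,k)$, where the \emph{level} $h$ ranges over $\{-n,2-n,\dots,n\}$ and the
\emph{counter} $k$ over $\NN$. The first two are \emph{$a$-states} and have
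observation $p_h$. The last two are \emph{$b$-states} and have observation
$p_{-h}$. With $h^+=\min\{h+2,n\}$ and $h^-=\max\{h-2,-n\}$, the successors are
\begin{align}
a(h,k)&\to b(h,k),\ \bar b(h,k),\ \bar b(h^+,0), \tag{G1}\\
\bar a(h,k)&\to \bar b(h,k),\ \bar b(h^+,0), \tag{G2}\\
b(h,k)&\to a(h,k-1),\ a(h^-,k-1) &&(k\ge1), \tag{G3}\\
\bar b(h,k)&\to a(h,k-1),\ \bar a(h,k-1),\ \bar a(h^-,k-1) &&(k\ge1), \tag{G4}\\
\bar b(h,0)&\to \bar a(h,0),\ \bar a(h^-,0), \tag{G5}\\
b(h,0)&\to a(-n,0) &&(h^-=-n), \tag{G6}\\
b(h,0)&\to a(h^-,k)\ \text{ for every }k &&(h^->-n). \tag{G7}
\end{align}
For $J\in\NN\cup\{\infty\}$, let $G_J$ be its restriction to the states with
counter at most $J$. For a finite $K\le J$, the \emph{repaired plant} $G^K_J$
arises from $G_J$ by adding the transitions
\begin{equation}
b(h,0)\to\bar a(h^-,K)\qquad(h^->-n). \tag{G8}
\end{equation}
\end{definition}

From an unbarred state, an opponent in the bisimulation game can run down the
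counter and so force the level down. From a barred state, the level can be
defended. The two kinds of states are interwoven like the true and false nodes of
an AND/OR tree, a familiar device in undefinability proofs on trees
(cf.~\cite{Pot}). We show that the plant is far from $A$, that the repaired plant
is close to $A$, and that a given formula cannot detect the repair when $K$ is
large.

\begin{lemma}\label{lem:far}
If the state $a(n,0)$ of $G_J$ and the state $n-1$ of $A$ are $\delta$-bisimilar,
then $\delta\ge\eps_{2n-1}$.
\end{lemma}
\begin{proof}
Take the lexicographically least $(h,k)$ with $a(h,k)\sim^\delta n-1$, and suppose
that $h>-n$. We have $a(h,k)\to b(h,k)$, and the only successor of $n-1$ is $1-n$.
Hence $b(h,k)\sim^\delta 1-n$. Since $1-n\to n-1$, some successor of $b(h,k)$ is
$\delta$-bisimilar to $n-1$. By (G3), (G6) and (G7), this successor is $a(h',k')$
with $(h',k')$ smaller than $(h,k)$, a contradiction. Thus $h=-n$, and
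$\delta\ge d(p_{-n},p_{n-1})$.
\end{proof}

\begin{lemma}\label{lem:close}
The state $a(n,0)$ of $G^K_J$ and the state $n-1$ of $A$ are $\eps$-bisimilar.
\end{lemma}
\begin{proof}
Call a state \emph{safe} if it is barred or has level $-n$. Say that a state $x$
of level $h$ \emph{fits} $u\in I$ if
\[
u=h-1,\qquad\text{or}\qquad u=h+1\text{ and $x$ is safe.}
\]
Whenever $x$ fits $u$, relate $x$ to $u$ if $x$ is an $a$-state, and to $-u$ if it
is a $b$-state. This relation contains $(a(n,0),n-1)$. The observations of related
states have adjacent indices, so they are within $\eps$.

Let $x$, of level $h$, fit $u$. Put $u'=u^\uparrow$ if $x$ is an $a$-state and
$u'=u^\downarrow$ otherwise. By~\eqref{eq:A}, we must check that every successor
of $x$ fits $u$ or $u'$, and that each of $u,u'$ is fitted by some successor.

\textbf{Case 1.} $x$ is an $a$-state. The successors listed before the last one in
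(G1) or (G2) have level $h$ and are safe if $x$ is. So they fit $u$. The last one,
$\bar b(h^+,0)$, is safe, and $|h^+-u^\uparrow|=1$. So it fits $u^\uparrow$.

\textbf{Case 2.} $x$ is a $b$-state and $h=-n$. Then $u=u^\downarrow=1-n$. All
successors have level $-n$ and fit $u$.

\textbf{Case 3.} $x$ is a $b$-state, $h>-n$ and $u=h-1$. All successors have level
$h$ or $h-2$, and those of level $h$ fit $u$. Successors of level $h-2$ exist, and
they fit $u^\downarrow$: either $h-2>-n$ and $u^\downarrow=h-3$, or $h-2=-n$, in
which case they are safe and $u^\downarrow=1-n$. It remains to find a successor
which fits $u$. There is one of level $h$ unless $x=b(h,0)$. For $x=b(h,0)$, rule
(G6) or (G8) gives a safe successor of level $h-2$, which fits $u=(h-2)+1$.

\textbf{Case 4.} $x$ is a $b$-state, $h>-n$ and $u=h+1$. Then $x$ is barred and
$u^\downarrow=h-1$. By (G4) or (G5), $x$ has a barred successor of level $h$,
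which fits $u$. Every successor either has level $h$ or is barred of level $h-2$,
and so fits $u^\downarrow$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $r\in\NN$ and $rn+1\le K\le J$. Every state satisfies the same state formulas
of depth at most $r$ in $G_J$ and in $G^K_J$.
\end{lemma}
\begin{proof}
Call $a(h,k)$ and $\bar a(h,k)$ \emph{twins}, and likewise $b(h,k)$ and
$\bar b(h,k)$. Write $x\equiv_m y$ if $x=y$, or if $x$ and $y$ are twins with
counter at least $mn+1$.

\medskip
\textbf{Claim.} Let $m<r$ and $x_0\equiv_{m+1}y_0$. For every path $x_0x_1\cdots$
of $G^K_J$ there is a path $y_0y_1\cdots$ of $G_J$ with $x_s\equiv_m y_s$ for
all $s$.
\medskip

Let $y_{s+1}=x_{s+1}$ if this is a successor of $y_s$ in $G_J$. Otherwise let
$y_{s+1}$ be the twin of $x_{s+1}$. If $x_s=y_s$, the second alternative occurs
only for a transition (G8). Then (G7) supplies the required transition, and the
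new twins have counter $K\ge(m+1)n+1$. If $x_s$ and $y_s$ are twins with counter
$k\ge1$, inspection of (G1)--(G4) shows that the second alternative occurs only in
the following cases. In each of them $y_s\to y_{s+1}$ is a transition of $G_J$.
\[
\begin{array}{llll}
 & x_s\to x_{s+1} & y_s\to y_{s+1} & \\ \hline
\text{(i)} & a(h,k)\to b(h,k) & \bar a(h,k)\to\bar b(h,k) & \\
\text{(ii)} & b(h,k)\to a(h^-,k-1)\quad & \bar b(h,k)\to\bar a(h^-,k-1)\quad
 & h^-<h\\
\text{(iii)} & \bar b(h,k)\to\bar a(h',k-1) & b(h,k)\to a(h',k-1)
 & h'\in\{h,h^-\}
\end{array}
\]
Consider a stretch of consecutive positions at which the two sequences differ,
beginning at position $0$ or just after a position at which they agree. Its first
counter is at least $(m+1)n+1$. If the first state $x_s$ of the stretch is barred,
the stretch contains at most one step, of type (iii). If it is unbarred, all steps
have type (i) or (ii). Type (i) preserves the level and the counter. Type (ii)
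lowers the level, so it occurs at most $n$ times. In either case the counter falls
by at most $n$ and stays at least $mn+1\ge1$. The table therefore remains
applicable at every step, and the claim follows.

We now show by induction on $m\le r$ that if $x\equiv_m y$, then $x$ and $y$, each
read in either system, agree on state formulas of depth at most $m$. They have the
same observation, which settles atoms, and Boolean combinations are immediate.
Consider $\can\psi$ of depth at most $m+1\le r$, and let $x\equiv_{m+1}y$. Every
path of $G_J$ is a path of $G^K_J$, and $\equiv_{m+1}$ is symmetric. So the claim
matches each path from either state with a path from the other. By the induction
hypothesis, matched paths agree at every position on all state subformulas of
$\psi$, and thus they agree on $\psi$. As $\can$ is the same existential or
universal path quantifier in both systems, $x$ and $y$ agree on $\can\psi$.
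\end{proof}

\begin{lemma}\label{lem:transfer}
If $J\ge rn+1$, then every pair in $H^\eps_{\Ag}$ of depth at most $r$ transfers
between the state $a(n,0)$ of $G_J$ and the state $n-1$ of $A$. In $G_\infty$ we
have $a(n,0)\approx^\eps n-1$ and $w(a(n,0))\le n-1$.
\end{lemma}
\begin{proof}
Take $K=rn+1$. By Lemmas~\ref{lem:sound} and~\ref{lem:close}, the pair transfers
when $a(n,0)$ is read in $G^K_J$. By Lemma~\ref{lem:hidden}, both of its formulas
have the same truth values in $G_J$. For $J=\infty$ this applies to every $r$.

The infinite branching states of $G_\infty$ are the $n-1$ states $b(h,0)$ with
$h^->-n$. Leaving one of them lowers the level. The level can rise only on
entering a barred state with counter $0$, and the set of such states is closed
under successors. So a path visits each infinite branching state at most once.
\end{proof}

\begin{remark}
In a one-player system, the quantifier of any coalition is existential or
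universal. Also, Lemmas~\ref{lem:sound} and~\ref{lem:hidden} use only two facts
about a linear-time connective: its value is determined by the values of its
arguments on the suffixes of the path, and it is monotone in them. Hence
Lemma~\ref{lem:transfer} remains true if the logic is enriched with all coalitions
and arbitrary monotone linear-time connectives.
\end{remark}

\subsection{Concurrent moves}

Assume in this subsection that there are agents $i\in\Ag$ and
$i'\in\Omega\setminus\Ag$. Choose observations $p,p'$ with $d(p,p')=D$.

\begin{definition}
The system $C$ has the states $z$, $o$ and $c_k$ for $k\in\NN$. The observation of
$c_0$ is $p'$, and all other observations are $p$. The only successor of $o$ is
$o$, and the only successor of $c_0$ is $c_0$. For $k\ge1$, we set
$\suc(c_k)=\{c_k,c_{k-1}\}$. Agent $i$ owns $o$ and the states $c_k$ with $k$ even,
and $i'$ owns those with $k$ odd. At $z$,
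\[
\hbar(z,i)=\bigl\{\{o\},\{c_k:k\in\NN\}\bigr\},\qquad
\hbar(z,i')=\bigl\{\{o,c_k\}:k\in\NN\bigr\},
\]
and any other agent has the single choice $\{o\}\cup\{c_k:k\in\NN\}$. The
abstraction $O$ is the one-state system formed by $o$.
\end{definition}

\begin{lemma}\label{lem:ladder}
(1) For $\delta<D$, neither $z$ nor any $c_k$ is $\delta$-bisimilar to the state
$o$ of $O$.

(2) All states in $W_r=\{z,o\}\cup\{c_k:k>r\}$ satisfy the same state formulas of
depth at most $r$.
\end{lemma}
\begin{proof}
(1) The observations exclude $c_0\sim^\delta o$. If $k\ge1$ and
$c_k\sim^\delta o$, then $c_{k-1}\sim^\delta o$. For even $k$ this follows from
(L1) with $X=\{c_{k-1}\}$, and for odd $k$ from (L2). So no $c_k$ is
$\delta$-bisimilar to $o$. Consequently the set $\{c_k:k\in\NN\}\in N(z)$ violates
(L1) for $(z,o)$.

(2) We use induction on $r$. All states of $W_0$ have the same observation. From a
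state of $W_{r+1}$, each of $i$ and $i'$ can, acting alone, keep the play in $W_r$.
The agent takes the self-loop at every state it owns, so the play descends at most
once. At $z$, agent $i$ chooses $\{o\}$, and agent $i'$ chooses $\{o,c_{r+2}\}$.

Let $\can\psi$ have depth at most $r+1$. By the induction hypothesis, $\psi$ has
the same truth value on all paths inside $W_r$. If this value is true, the strategy
of $i$ makes $\can\psi$ true throughout $W_{r+1}$. If it is false, then against any
strategy of $\Ag$ the strategy of $i'$ produces an outcome violating $\psi$. So
$\can\psi$ is false throughout $W_{r+1}$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
Let $n\ge1$, $j\in\NN\cup\{\infty\}$ and $\ell=\min\{j,n-1\}$.

(1) Let $q$ be a state of a turn-based system with $w(q)\le j$. Let $t$ be a state
of a finite branching system with at most $n$ distinct observations. If
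$q\approx^\eps t$, then $q\sim^{\eps_{2\ell+1}}t$.

(2) There are a state $q$ of a countable one-player system with $w(q)\le j$, and a
state $t$ of a one-player system with at most $n$ states, such that
$q\approx^\eps t$ but $q\not\sim^\delta t$ for every $\delta<\eps_{2\ell+1}$.

(3) Suppose that $\emptyset\ne\Ag\ne\Omega$. There are a state $q$ of a countable
system with $w(q)=1$, and a state $t$ of a one-state system, such that
$q\approx^\eps t$ but $q\not\sim^\delta t$ for every $\delta<D$. These two states
even satisfy the same state formulas.
\end{theorem}
\begin{proof}
Item (1) follows from Lemmas~\ref{lem:chi}, \ref{lem:upn} and~\ref{lem:upj}. For
(2), apply Lemmas~\ref{lem:far} and~\ref{lem:transfer} with $\ell+1$ in place of
$n$. For (3), take $q=z$ and $t=o$. The state $o$ satisfies the same formulas in
$C$ and in $O$, so by Lemma~\ref{lem:ladder}(2) it agrees with $z$ on all state
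formulas. Since $o\approx^\eps o$ in $O$ by Lemma~\ref{lem:sound}, we get
$z\approx^\eps o$. Lemma~\ref{lem:ladder}(1) completes the proof.
\end{proof}

Item (3) includes $\eps=0$. Thus van Glabbeek's one-sided theorem does not extend
to exact $\Ag$-alternating bisimilarity and the logic with the quantifier $\can$.
For turn-based plants, we can say exactly when no precision is lost.

\begin{corollary}\label{cor:transitive}
The implication from $q\approx^\eps t$ to $q\sim^\eps t$ holds for all turn-based
plants and all finite abstractions if and only if $\Theta$ is transitive. In
particular, it holds if $\eps=0$ or $d$ is an ultrametric. If $\Theta$ is not
transitive, it already fails for a one-player plant and a two-state abstraction.
\end{corollary}
\begin{proof}
If $\Theta$ is transitive, then $\eps_m\le\eps$ for all $m$. Otherwise
$\eps_3\ge\eps_2>\eps$. Apply items (1) and (2) of Theorem~\ref{th:main},
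respectively.
\end{proof}

\begin{corollary}\label{cor:real}
Let $\PP=\{m/n:m\in\mathbb Z,\ |m|\le n\}$ with the usual metric, and let
$\eps=1/n$. There are a state $q$ of a one-player plant and a state $t$ of an
$n$-state abstraction such that $q\approx^\eps t$, while the least $\delta$ with
$q\sim^\delta t$ is $(2n-1)\eps=2-1/n$.
\end{corollary}
\begin{proof}
Here $\eps_{2n-1}=(2n-1)/n$. Apply Theorem~\ref{th:main} with $j=\infty$.
\end{proof}

So, with observations in $[-1,1]$, the error in transferred specifications can
tend to $0$ while the error of bisimulation tends to the length of the whole
interval.

\section{Application: validating finite abstractions}\label{sec:tests}

Suppose that we wish to validate a finite abstraction by checking finitely many
specifications on a plant. The specifications are chosen from the abstraction
alone. For exact bisimilarity of finite Kripke structures, one formula is
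enough~\cite{BCG}. In the approximate setting, the loss found above reappears even
if the plant is finite.

\begin{definition}
A \emph{test} is a finite set $\Gamma\subseteq H^\eps_{\Ag}$. It \emph{certifies}
the precision $\delta$ for a state $t$ over a class of plants if the following
holds for every state $q$ of a plant in the class: if all pairs of $\Gamma$
transfer between $q$ and $t$, then $q\sim^\delta t$.
\end{definition}

\begin{theorem}\label{th:tests}
Let $n\ge1$.

(1) For every state $t$ of a system with at most $n$ states, a test consisting of
one pair certifies $\eps_{2n-1}$ over all one-player plants.

(2) For the state $n-1$ of the $n$-state system $A$, no test certifies any
$\delta<\eps_{2n-1}$, even over finite one-player plants.

(3) Suppose that $\emptyset\ne\Ag\ne\Omega$. For the state of the one-state system
$O$, no test certifies any $\delta<D$, even over finite turn-based plants.
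\end{theorem}
\begin{proof}
(1) Let $S_2$ be the state set of the abstraction, and put $k=n^2$. On
$S_2\times S_2$, the decreasing sequence $B^2_0,B^2_1,\dots$ is constant as soon as
two consecutive terms agree. Hence $B^2_k=B^2_\omega$ on this set. Define
$\top=\bigvee_{p\in\PP}p$, $\beta=\bigvee_{c\in S_2}\chi^{k+1}_c$ and
\[
\alpha=\chi^k_t\ \wedge\ \can\neg(\top\,\mathbf U\,\neg\beta)\ \wedge\
\neg\can(\top\,\mathbf U\,\neg\beta).
\]
We use the test $\{(\alpha^-,\alpha^+)\}$. Both $\top^-$ and $\top^+$ hold at every
state. By Lemma~\ref{lem:chi}, $\beta^-=\beta$ holds throughout $S_2$ and
$t\models\chi^k_t$. Therefore $t\models\alpha^-$.

Suppose that the pair transfers between $t$ and a state $q$ of a one-player plant.
Then $q\models\alpha^+$. Whether $\can$ is existential or universal in the plant,
one of the last two conjuncts says that $\beta^+$ holds at every state reachable
from $q$, including $q$. Let
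\[
R=\{(x,y):x\text{ is reachable from }q,\text{ and }xB^1_kc\text{ and }cEy
\text{ for some }c\in S_2\}.
\]
The first conjunct of $\alpha^+$ gives $qRt$. By Lemma~\ref{lem:B}(4), related
states have observations within $\eps_{2n-1}$. Let $xRy$ with witness $c$. As
$x\models\beta^+$, there is $c'\in S_2$ with $xB^1_{k+1}c'$. Then $c'B^2_kc$, so
$c'Ey$. We now have $(x,c')\in L(B^1_k)$ and $(c',y)\in L(E)$. The successors of
$x$ are reachable from $q$, so Lemma~\ref{lem:lift} gives $(x,y)\in L(R)$. Thus $R$
is an $\eps_{2n-1}$-bisimulation.

(2) Let $r$ bound the depths of the formulas in the test. Take the state $a(n,0)$
of the finite plant $G_{rn+1}$, and apply Lemmas~\ref{lem:transfer}
and~\ref{lem:far}.

(3) With $r$ as in (2), the states $c_0,\dots,c_{r+1}$ of $C$ are closed under
successors and form a finite turn-based plant. By Lemma~\ref{lem:ladder}(2) and
$o\approx^\eps o$, every pair of the test transfers between $c_{r+1}$ and $o$. By
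Lemma~\ref{lem:ladder}(1), these states are not $\delta$-bisimilar.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:tests}, together with the trivial upper bound
$D$, give every entry of the table in Section~\ref{sec:intro}.

\section{Conclusion}\label{sec:conclusion}

We have determined what transfer of specifications says about alternating
approximate bisimilarity when finite branching is assumed only of the abstraction.
For turn-based plants and abstractions with $n$ states, the best guaranteed
precision is $\eps_{2n-1}$, which can equal $(2n-1)\eps$. With opposing agents,
one concurrent, infinite branching state can remove every non-trivial guarantee.
Finite tests achieve $\eps_{2n-1}$ for one-player plants. With opposing agents,
they may certify nothing even for finite turn-based plants.

These bounds concern the passage from specifications to bisimilarity. They do not
affect the opposite passage, which is the one used for controller design
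in~\cite{ZZ}. Our plants are discrete constructions, and we do not claim that they
arise by sampling the incrementally stable control systems of~\cite{PT}. Rather,
the results show that a lossless characterization for such systems, in this logic,
has to use properties of the plant beyond the existence of a finite abstraction.

\end{document}
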